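# Potentials and Matchings: A Classification of Convex Integer Programs with Homogeneous Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the convex integer programs that can be assembled from a fixed finite set of positively homogeneous convex piecewise linear functions and conic constraints. These are applied, with integer shifts, to bounded variables that are each used at most twice. The model contains dual network problems as well as flow and matching problems. For every such set we determine whether the problem is pseudo-polynomial or strongly NP-hard. If the set has a junction, that is, some member ties three variables together, we obtain more. The problem is then polynomial when it is of dual network type, is of matching type, or reduces to two-variable equations, and it is NP-hard in every other case. Compact extended formulations then exist exactly in the first and third cases. We also show that multi-item discrete lot-sizing with initial stocks is strongly NP-hard.

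## 1 Introduction

Miller and Wolsey [2001] treat several discrete lot-sizing models as *convex integer programs* ($CIPs$). Their positive results are of two kinds. Separable functions can be combined with network flow constraints, and the function $\max_j(b_j-z_j)^+$ can be combined with dual network constraints. They ask for which convex functions and constraints $CIP$ is polynomial, and when it can be written as a compact linear program. They also leave open the complexity of the lot-sizing model in which the two kinds meet.

We study the first two questions for programs built from a fixed finite set $\Gamma$ of *templates*. A template is a positively homogeneous convex piecewise linear function that may take the value $+\infty$, so it can express a cost or a constraint. Templates are applied with integer shifts, and each variable is used at most twice. This last rule loses nothing, because copying a variable is itself a template, and it allows flows and potentials to be treated in one model. Section 2 describes the model.

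In Section 3 we attach to each template a finite set of integer vectors, its *circuits*, and state the classification in terms of them. For every $\Gamma$, the circuits decide between pseudo-polynomial solvability and strong NP-hardness. Suppose in addition that $\Gamma$ has a *junction*, as it does if it contains copying, flow conservation, or any linear constraint on three or more variables. Then, unless P = NP, there are exactly three polynomial classes: dual network problems, a mixed integer form of generalized matching, and systems of two-variable equations. Without any complexity assumption, only the first and third have compact extended formulations.

Section 4 treats the easy cases, most of which rest on known ideas. The dual network class belongs to the theory of $L^\natural$-convex functions (Murota [2003]; see also Ahuja et al. [2003] and, with continuous variables, Conforti et al. [2009] and Zambelli [2026]). The matching class extends that of Edmonds and Johnson [1970], and we reduce it to a 2-matching problem solved by Pap [2009].

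Section 5 contains the main contribution, the proof that the list is complete. Hardness was known for particular models, such as integer flows with gains (Sahni [1974]) and monotone two-variable inequalities whose coefficients are part of the input (Lagarias [1985]). Here it has to be derived from an arbitrary fixed template outside the list. Complete classifications of sums of cost functions are known over fixed finite domains (Thapper and Živný [2016]), and Bodirsky et al. [2018] study homogeneous piecewise linear costs over the rationals. Neither setting has integer variables with ranges encoded in binary, or limits the number of occurrences. Boolean constraints with two occurrences per variable were studied by Feder [2001] and Kazda et al. [2018]. From Feder we take the strategy of showing that a constraint unlike matching can be made to copy a variable.

In Section 6 we return to lot-sizing, and prove that the multi-item models with initial stocks are strongly NP-hard.

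## 2 Motivation

A *template* is a function $g:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ that equals the maximum of finitely many rational linear forms on a rational polyhedral cone, and $+\infty$ elsewhere. We identify a cone with the template that is zero on it and $+\infty$ outside it. For a fixed finite set $\Gamma$ of templates, $CIP(\Gamma)$ is the problem

$$\min\ cz+w\phi \tag{1}$$
$$\phi_j\ge g_j(z_{S_j}-b_j)\quad\text{for } j=1,\dots,J \tag{2}$$
$$l\le z\le u,\quad z\in\mathbb Z^n. \tag{3}$$

Here $g_j\in\Gamma$, $S_j$ is a tuple of indices, $b_j,l,u$ are integer vectors, $c$ and $w$ are rational, and $w\ge0$. All numbers are encoded in binary. We call each constraint (2) a *term*, and we require that **each index occurs at most twice in $S_1,\dots,S_J$ altogether**.

Let $X$ be the set of points $(z,\phi)$ satisfying (2)–(3). We say that $\Gamma$ has *compact formulations* if $\mathrm{conv}(X)$ always has an extended formulation whose number of inequalities is polynomial in the length of the instance.

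### 2.1 Viewing Dual Network Problems as $CIP(\Gamma)$

The *copy* template is the line $x_1=x_2=x_3$. When it belongs to $\Gamma$, a variable can be used any number of times. The cone $x_1\le x_2$ then gives all dual network constraints with integer right-hand sides. The template

$$g^k(x)=\max\{0,-x_1,\dots,-x_k\} \tag{4}$$

gives the objective $\max_{j\le k}(b_j-z_j)^+$ for integer $b$.

### 2.2 Viewing Flow and Matching Problems as $CIP(\Gamma)$

The *conservation* template is the plane $x_1+x_2=x_3$. A chain of such terms gives any equation with coefficients $\pm1$. We thus obtain all bounded integer programs with at most two nonzeros per column, each equal to $\pm1$. A separable convex cost with integer breakpoints is inserted by means of the template that equals $x_1^+$ on the line $x_1=x_2$.

Copy and conservation together express every bounded integer linear program. So $\Gamma$ alone determines whether the problem is easy.

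## 3 Templates and Their Circuits

A template $g$ is the support function of the rational polyhedron

$$Q(g)=\{\pi:\pi x\le g(x)\text{ for all }x\}.$$

For $\pi\in Q(g)$, the cone $K_\pi=\{x:g(x)=\pi x\}$ is a *cell* of $g$. The linear span of a cell is a *flat*. The cells are the normal cones of $Q(g)$, which gives the following facts.

**Observation 1.** There are finitely many cells, each equal to $K_\pi$ for some rational $\pi$, and they cover the domain of $g$. A face of a cell is a cell, and two cells meet in a common face. If $\pi$ is in the relative interior of a face $F$ of $Q(g)$, the span of $K_\pi$ is the orthogonal complement of the directions of $F$.

A *section* of a subspace is obtained by setting some coordinates to zero. A *circuit* of $g$ is an integer vector with coprime entries that spans a one-dimensional section of a flat. Equivalently, it has minimal support in that flat. A flat is *split* if it is spanned by vectors with pairwise disjoint supports. Up to scaling, these vectors are then its only circuits.

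**Lemma 1** *Every point of a cell $K$ is a nonnegative combination of circuits lying in $K$. Consequently, with $\rho$ ranging over the circuits at which $g$ is finite,*

$$g(x)=\min\Big\{\sum_\rho g(\rho)\lambda_\rho:\ \sum_\rho\lambda_\rho\rho=x,\ \lambda\ge0\Big\}, \tag{5}$$

*and $Q(g)$ is described by the inequalities $\pi\rho\le g(\rho)$.*

**Proof.** Intersect $K$ with an orthant containing the point. This gives a pointed cone, and each of its extreme rays spans a one-dimensional section of the span of a face of $K$. Formula (5) follows because $g$ is subadditive, and linear on $K$. The description of $Q(g)$ follows from (5). □

**Observation 2.** Suppose that a flat $W$ is not split. Choose coordinates that parametrize $W$. Some other coordinate $x_l$ depends on at least two of them, say $x_i$ and $x_j$. Setting the remaining parameters to zero gives a two-dimensional section $W_0$ on which

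$$x_l=\alpha x_i+\alpha'x_j,\qquad \alpha\alpha'\ne0. \tag{6}$$

Setting any one of $x_i,x_j,x_l$ to zero in $W_0$ gives a circuit. Two of the numbers $\alpha,\alpha',-1$ have the same sign, so one of these three circuits has entries of both signs. If all circuits have at most two nonzero entries, the other coordinates vanish on $W_0$, and $W_0$ is just the plane (6).

We now define five types. They are not mutually exclusive, and $\Gamma$ has a type when all its templates satisfy the corresponding condition.

| Type | Condition |
|---|---|
| **L** (dual network) | In each circuit, all nonzero entries are equal. |
| **M** (matching) | Each circuit is $\pm e_i$ or $\pm e_i\pm e_j$. |
| **E** (equations) | Two circuits of the same template are equal up to sign or have disjoint supports. |
| **S** (submodular) | No circuit has entries of both signs. |
| **B** (binary) | The arguments of each template can be partitioned into blocks of size at most two, with each circuit supported in one block. |

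Type L implies type S. By Observation 2, all flats are split in types L, E, S and B. We say that $\Gamma$ has a *junction* if some circuit has at least three nonzero entries or some flat is not split.

Our main results are the following two theorems.

**Theorem 2** *Let $\Gamma$ be any finite set of templates.*

*i) If $\Gamma$ has type L, M or E, then $CIP(\Gamma)$ is solvable in polynomial time.*

*ii) If $\Gamma$ has type S or B, then $CIP(\Gamma)$ is solvable in time polynomial in the input length and $\max_i(u_i-l_i)$.*

*iii) If $\Gamma$ has none of the five types, then $CIP(\Gamma)$ is strongly NP-hard.*

*iv) If $\Gamma$ has type S but neither type L nor type E, and some circuit has at least three nonzero entries, then $CIP(\Gamma)$ is NP-hard.*

**Theorem 3** *Let $\Gamma$ be a finite set of templates with a junction.*

*i) $CIP(\Gamma)$ is solvable in polynomial time if $\Gamma$ has type L, M or E, and is NP-hard otherwise.*

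*ii) $\Gamma$ has compact formulations if it has type L or E. Otherwise there are $\epsilon>0$ and instances of arbitrarily large length $N$ for which every extended formulation of $\mathrm{conv}(X)$ has at least $2^{N^\epsilon}$ inequalities.*

**Example 1**

The only circuits of the copy template are $\pm(1,1,1)$. So if variables may be reused freely, the polynomial types are L and E. The set consisting of copy and the cone $x_1\le2x_2$ has type S and the circuit $(2,1)$. Its problem is pseudo-polynomial and NP-hard.

The cone in $\mathbb R^3$ on which each coordinate is at most the sum of the other two has type M. Its integer point $(1,1,1)$ is not an integer combination of its extreme rays $(1,1,0)$, $(1,0,1)$, $(0,1,1)$. So the variables $\lambda$ in (5) cannot be taken to be integer, even in type M. □

## 4 The Easy Cases

### 4.1 Templates of Type L or E

**Proposition 4** *If $\Gamma$ has type L or E, an extended formulation for $\mathrm{conv}(X)$ with $O(n+J)$ inequalities can be constructed in polynomial time.*

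**Proof.** In type L, each flat is spanned by 0–1 vectors with disjoint supports. It is therefore defined by equations $x_i=0$ and $x_i=x_j$. Let $(z,\phi)$ be a vertex of the linear relaxation of (2)–(3), and let $W_j$ be the span of the cell having $z_{S_j}-b_j$ in its relative interior. Then $z$ is the unique solution of the tight bounds and the conditions $z_{S_j}-b_j\in W_j$. These fix certain variables, and certain differences of variables, at integer values. So $z$ is integer, and the relaxation equals $\mathrm{conv}(X)$.

In type E, let $\pm\rho_{ja}$ be the circuits of $g_j$. By (5), term $j$ is equivalent to

$$z_{S_j}-b_j=\sum_a t_{ja}\rho_{ja},\qquad \psi_{ja}\ge g_j(t_{ja}\rho_{ja}),\qquad \phi_j\ge\sum_a\psi_{ja}.$$

The $t_{ja}$ are integer, because the circuits have coprime entries and disjoint supports. Each scalar equation contains at most two variables. So in each connected component of these equations, the integer solutions, if there are any, have the form $p+\theta q$ with $\theta\in\mathbb Z$. The vectors $p$ and $q$ can be computed in polynomial time. We fix $\theta=0$ if $q=0$.

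The bounds and domains confine $\theta$ to an interval, whose ends we round inwards. Each $\psi_{ja}$ is bounded below by a convex function of one $\theta$ with at most one breakpoint. Replace this function by its linear interpolation between consecutive integers. This takes one extra inequality, as in Miller and Wolsey [2001]. All breakpoints are now integer, so each component gives a polyhedron with integer $\theta$ at its vertices. The product of these polyhedra, with the inequalities $\phi_j\ge\sum_a\psi_{ja}$, is the required formulation. □

### 4.2 Templates of Type M

A *perfect 2-matching* assigns values $0,1,2$ to the edges of a graph so that the values at each node sum to 2. Its support consists of disjoint edges and cycles.

**Theorem 5 (Pap [2009])** *For each fixed $\kappa$, the minimum weight problem over the perfect 2-matchings in which every odd cycle has length less than $\kappa$ is solvable in polynomial time.*

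**Proposition 6** *If $\Gamma$ has type M, then $CIP(\Gamma)$ is solvable in polynomial time.*

**Proof.** Let $k$ be the largest number of arguments of a template. Substituting (5) for each term gives a mixed integer program with equations

$$z_{S_j}-\sum_\rho\lambda_{j\rho}\rho=b_j,$$

in which $z$ is integer and $\lambda\ge0$ is continuous. Write these equations as $Ax=b$, with $N$ columns. Each column has at most two nonzeros, equal to $\pm1$. Each continuous column lies within the rows of one term.

*Vertices.* Consider a vertex of any system with such a matrix, integer right-hand side and integer bounds. The columns with noninteger values are linearly independent, and a row that meets one of them meets at least two. Counting nonzeros shows that each of these columns has exactly two nonzeros, and that each of these rows meets exactly two of them. So they form disjoint cycles. Along a cycle, all fractional parts equal $\theta$ or $1-\theta$ for some $\theta$. If $\theta\ne\frac12$, it could be perturbed in both directions. Hence the vertex is half-integral.

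In particular, take a kernel vector of $A$ with minimal support, and scale it so that an entry of largest absolute value is 1. It is the unique solution of a system of this kind. So its double is an integer vector with entries of absolute value at most 2.

*Proximity.* We use the argument of Cook et al. [1986]. Let $\bar x$ solve the linear relaxation and let $x^*$ solve the mixed integer program. Write $x^*-\bar x=\sum_r\mu_rd_r$ with $\mu_r>0$, using at most $N$ such integer kernel vectors $d_r$, all in the orthant of $x^*-\bar x$. Each $d_r$ has nonnegative cost, since $\bar x+\mu_rd_r$ is feasible for the relaxation. So $x^*-\sum_r\lfloor\mu_r\rfloor d_r$ is also optimal, and it is within $2N$ of $\bar x$ in each coordinate.

We may therefore restrict each variable to an interval of length $O(N)$ with integer ends. We then translate it and split it into variables in $[0,1]$ of the same kind, integer or continuous. Columns without nonzeros are optimized separately. Each row now says that a sum of *literals* $x$ or $1-x$ equals an integer $\beta$. We may assume that $\beta$ lies between zero and the number of literals, as otherwise the problem is infeasible.

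*The graph.* We adapt the construction of Tutte [1954]. For each row, create one *terminal* node per literal and $\beta$ *core* nodes, and join each of its terminals to each of its cores. For each column, add a *link* as follows.

- If its two literals are equal, join their terminals by an edge.
- If they are complementary, join both terminals to a new node.
- If it has only one literal, join the terminal to one node of a new triangle.

Put $\kappa=4k+1$. For each integer column, replace every link edge at a terminal by a path of length $\kappa$. As $\kappa$ is odd, the two end edges of such a path have equal values in any perfect 2-matching.

Given a perfect 2-matching, let the value of a literal be half the total value of the edges from its terminal to the cores. The cores enforce the rows, and the links make the two literals of a column consistent. We place half the cost of each column, with the appropriate sign, on the core edges of one of its terminals. The weight then equals the cost up to a constant.

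Apply Theorem 5. Any even cycle in the answer can be replaced by the cheaper of its two perfect matchings, doubled. The remaining cycles are too short to use a path of length $\kappa$. So all integer columns receive integer values.

Conversely, fix the integer columns at optimal values, and choose an optimal vertex for the continuous columns. Its fractional columns have value $\frac12$ and form disjoint cycles, each within the at most $k$ rows of one term. Give each literal of value 1 its own core, and let the two literals of value $\frac12$ in a row share a core. The values on the links are then forced. The result is a perfect 2-matching whose cycles are triangles or have length at most $4k$. Hence Theorem 5 yields an optimal solution, or shows that there is none. □

### 4.3 Templates of Type S or B

**Proposition 7** *If $\Gamma$ has type S or B, then $CIP(\Gamma)$ is solvable in time polynomial in the input length and $\max_i(u_i-l_i)$.*

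**Proof.** In type B, (5) writes each template as a sum of functions of its blocks. The instance falls apart into paths and cycles, and dynamic programming applies.

In type S, we first show that each template $g$ is submodular (compare Fujishige et al. [2004]). For large integers $R$, the support function $g_R$ of $Q(g)\cap[-R,R]^k$ is finite, and it increases to $g$ as $R\to\infty$. Each flat of $g_R$ is the sum of a flat of $g$ and a coordinate subspace, so it is spanned by nonnegative vectors with disjoint supports. A hyperplane of this kind has equation $x_i=0$, or $x_i=\lambda x_j$ with $\lambda>0$.

Now move along a generic line in direction $e_j$. Each jump of the gradient of $g_R$ is normal to such a hyperplane, and its $j$th entry is positive by convexity. Hence no other partial derivative increases. So $g_R$ is submodular, and so is the limit $g$.

The rest is standard (Thapper and Živný [2012]). Solve the linear program that chooses a distribution on the range of each variable and a distribution on the feasible integer tuples of each term, with consistent marginals, at least expected cost. Moving mass from incomparable tuples $x,y$ to $x\vee y$ and $x\wedge y$ preserves the marginals and does not increase the cost. So each term's distribution may be taken to be supported on a chain. Setting all variables to their $\theta$-quantiles, for one uniform $\theta\in(0,1)$, reproduces these distributions. One of the polynomially many resulting points is optimal. □

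## 5 The Hard Cases

The reductions need two operations, comparing variables and copying them. We show that comparison is available unless $\Gamma$ has type E, and that some form of copying is available unless $\Gamma$ has type M or B.

### 5.1 Gadgets

A *gadget* consists of a system (2)–(3), a list of *ports*, and a *test* $T$. The ports are variables that occur only once. The test is an affine function of $(z,\phi)$ that has nonnegative coefficients on $\phi$ and is nonnegative on $X$. The *solutions* of the gadget are the points of $X$ with $T=0$. Their convex hull is a face of $\mathrm{conv}(X)$. The gadget *defines* the set of port values of its solutions.

Gadgets are joined by identifying ports in pairs and adding the tests. A port can also be bounded, fixed, dropped from the list, or translated by an integer, the last by changing a shift $b_j$. When we say that an unbounded set is *definable*, we mean that its intersection with any prescribed box is defined by a gadget. The other variables of that gadget receive sufficiently wide bounds.

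**Observation 3.** Let $T'$ be an affine function that has nonnegative coefficients on $\phi$ and is nonnegative on the solutions of a gadget. Then $T'=0$ can be imposed as well. Indeed, at the finitely many points of $X$ where (2) holds with equality, $T$ takes values in $\frac1\Delta\mathbb Z$ for some integer $\Delta$, and $|T'|\le R$ for some $R$. So $(\Delta R+1)T+T'$ is a test that vanishes exactly where both $T$ and $T'$ do. In the same way, minimizing a linear function of $z$ over the solutions is an instance of $CIP(\Gamma)$.

Below, $\Delta$ depends only on $\Gamma$, and Observation 3 is nested only a bounded number of times. So the weights are polynomial in the size of the system and in the magnitude of its bounds and shifts.

**Lemma 8** *If $K$ is a cell and $K'$ is a face of $K$, the set of integer points of $K+\mathrm{span}\,K'$ is definable. In particular, so are the integer points of any section of a flat, and the set $\mathbb Z\tau$ for any circuit $\tau$.*

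**Proof.** Let $K=K_\pi$, and let $p$ be an integer point in the relative interior of $K'$. The cone $K+\mathrm{span}\,K'$ is described by the constraints of $K$ that are tight at $p$. So there is a constant $\gamma$ with the following property: for $\|x\|_\infty\le R$ and any integer $t\ge\gamma R$, the point $x$ lies in this cone if and only if $x+tp\in K$. Use the term $\phi\ge g(x+tp)$ and the test $\phi-\pi(x+tp)$. For the last statement, take $K'=K$ and fix ports at zero. □

Let $D$ be the least common multiple of the nonzero entries of all circuits of $\Gamma$. Suppose that $\tau_i$ and $\tau_j$ are nonzero entries of a circuit, and keep only these two ports of $\mathbb Z\tau$. We obtain a *multiplier* with ratio $\lambda=\tau_j/\tau_i$. It forces $x'=\lambda x$, and it has a solution for every $x\in D\mathbb Z$.

**Lemma 9** *For every $r$ there is a positive multiple $m$ of $D^r$ such that any port can be restricted to $m\mathbb Z$ and still be used as a port.*

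**Proof.** If $D=1$, take $m=1$. Otherwise let $p$ be a prime factor of $D$. Some circuit has a nonzero entry $\tau_i$ divisible by $p$, and it also has an entry $\tau_j$ not divisible by $p$. A chain of $e$ multipliers from $x$ to $y$ forces $\tau_j^ex=\tau_i^ey$. The possible values of $x$ thus form a nonzero subgroup of $p^e\mathbb Z$. Joining two such chains at $y$ gives a gadget whose two ports are equal and range over this subgroup. Take $e$ large, and put these gadgets in series, one for each $p$. □

### 5.2 Comparing Two Variables

**Lemma 10** *If $\Gamma$ does not have type E, there is a gadget with ports $x,x'$ which, for $x,x'\in D^2\mathbb Z$, has a solution if and only if $x\le x'$.*

**Proof.** We first find a circuit $\rho$ with $\rho_i\rho_j\ne0$ and a gadget which, for ports $x_i,x_j\in D\mathbb Z$, expresses

$$\rho_jx_i-\rho_ix_j\ge0. \tag{7}$$

*Case 1. Some flat is not split.* Take the section $W_0$ of Observation 2 and impose $x_l\ge0$. If $x_i,x_j\in D\mathbb Z$, the corresponding point of $W_0$ is an integer combination of the circuits given by $x_i=0$ and by $x_j=0$, so it is integer. The condition $x_l\ge0$ is (7), where $\rho$ is the suitably signed circuit given by $x_l=0$.

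*Case 2. All flats are split.* Take a template $g$ that violates the condition for type E. The span of its domain is a flat. Let $v_1,\dots,v_q$ be the circuits of this flat, up to sign. Some flat of $g$ is not spanned by a subset of the $v_a$, since otherwise all circuits of $g$ would be of the form $\pm v_a$. Let $K'$ be a cell of largest dimension with such a span.

We have $\dim K'<q$. The domain is convex, so it is covered by cells of dimension $q$, and therefore $K'$ is a facet of some cell $K$. By the choice of $K'$, the span of $K$ is spanned by some of the $v_a$. Writing its points as $\sum_at_av_a$, the cone $K+\mathrm{span}\,K'$ is a half-space $\sum_a\gamma_at_a\ge0$. At least two of the $\gamma_a$ are nonzero, say $\gamma_1$ and $\gamma_2$.

Apply Lemma 8, and fix at zero all coordinates outside the supports of $v_1$ and $v_2$. Choose the ports $x_i$ and $x_j$ in these two supports. If both lie in $D\mathbb Z$, then $t_1$ and $t_2$ are integer. The boundary line of the resulting half-plane is a section of $\mathrm{span}\,K'$, so it is spanned by a circuit $\rho$. This gives (7).

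In both cases, take $x_i=x'$ and produce $x_j=(\rho_j/\rho_i)x$ by a multiplier. If $x\in D^2\mathbb Z$, then $x_j\in D\mathbb Z$, and (7) becomes $\rho_j(x'-x)\ge0$. Exchange the two ports if $\rho_j<0$. □

Translating a port gives $x\le x'+d$ for any $d\in D^2\mathbb Z$.

### 5.3 Copying a Variable

**Lemma 11** *a) If some circuit has at least three nonzero entries, there is a positive $s\in D^3\mathbb Z$ such that $x_1=\dots=x_n\in s\mathbb Z$ is definable for all $n$.*

*b) If $\Gamma$ has neither type M nor type B, there is a positive $s\in D^3\mathbb Z$ such that $x_1=\dots=x_n\in\{0,s\}$ is definable for all $n$.*

*In both cases $O(n)$ terms suffice.*

**Proof.** Suppose that a gadget with three ports defines a subset of a line whose direction has no zero entry. Join $n$ copies in a row, alternately at their second and at their third ports. All copies must then take the same value, and their $n$ first ports remain available. Applying this to three ports of $\mathbb Z\tau$ and using Lemma 9 proves a).

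For b), we may assume that all circuits have at most two nonzero entries, since otherwise we use a) with bounds $0$ and $s$. As $\Gamma$ does not have type M, we have $D\ge2$, so Lemma 9 provides arbitrarily large moduli. As $\Gamma$ does not have type B, some template $g$ has circuits $\rho$ and $\sigma$ whose supports, after renumbering, are $\{1,2\}$ and $\{2,3\}$. It suffices to define a set of two points of $\mathbb Z^3$ that differ in every coordinate, and in the first coordinate by a multiple of $D^3$.

*Case 1. Some flat of $g$ is not split.* By Observation 2 and Lemma 8, a plane $a_1x_1+a_2x_2+a_3x_3=0$ with nonzero integer coefficients is definable. We may assume that $a_1,a_2>0$. Restrict $x_1$ and $x_2$ to $m_0\mathbb Z$, where $D^3$ divides $m_0$. Restrict $x_3$ to $m\mathbb Z$, where $m>m_0a_1a_2$. The possible pairs $(x_1,x_2)$ form the group

$$\Lambda=\{(x_1,x_2)\in(m_0\mathbb Z)^2:\ a_1x_1+a_2x_2\in a_3m\mathbb Z\}.$$

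Let $\Lambda_0$ be the subgroup on which $a_1x_1\in a_3m\mathbb Z$. The point $(m_0a_2,-m_0a_1)$ lies in $\Lambda\setminus\Lambda_0$. Adding a large positive element of $\Lambda_0$ shows that $\Lambda\setminus\Lambda_0$ contains a nonnegative point. Let $x^*$ be such a point with the least coordinate sum. Both its coordinates are positive, because the points of $\Lambda$ on the axes belong to $\Lambda_0$.

If $x\in\Lambda$ and $0\le x\le x^*$, then one of $x$ and $x^*-x$ lies outside $\Lambda_0$. By minimality, the other is zero. So the bounds $0\le x\le x^*$ leave exactly two points. They also differ in $x_3$, since $a_1x_1^*+a_2x_2^*>0$.

*Case 2. All flats of $g$ are split.* We will find prices for $x_1$ and $x_3$ under which $x$ follows $\rho$ when $x_2$ has one sign, and follows $\sigma$ when $x_2$ has the other.

Let $\rho$ be a circuit of the span of the cell $K$. On this span, $(x_1,x_2)$ is proportional to $(\rho_1,\rho_2)$. By Lemma 1, $K$ contains a circuit with nonzero first entry. That circuit has at most two nonzero entries, so it is $\pm\rho$. We may thus assume that $\rho\in K$, and we choose the sign of $\sigma$ in the same way.

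Let $h$ be obtained from $g$ by fixing all arguments but the first three at zero. Then $Q=Q(h)$ is the projection of $Q(g)$ onto $\mathbb R^3$. Each cell of $h$ is the intersection of a cell of $g$ with $\mathbb R^3$, so each flat of $h$ is a section of a flat of $g$. This has two consequences.

- By Lemma 1, $Q$ is described by inequalities in at most two variables each.
- No one-dimensional face of $Q$ has a direction with three nonzero entries, since the orthogonal plane would be a flat that is not split.

Consider the face $F=\{\pi\in Q:\pi\rho=h(\rho)\}$, and use $(\pi_1,\pi_3)$ as coordinates on it. By the second consequence, all its one-dimensional faces are parallel to an axis. So $F=I_1\times I_3$ for two closed intervals. The vector $(\rho_2,-\rho_1,0,\dots,0)$ is orthogonal to $K$, so Observation 1 shows that $I_1$ has nonempty interior.

We claim that $\pi_3\in I_3$ for every $\pi\in Q$. Suppose that $I_3$ has a finite upper end. Take $\pi\in F$ with $\pi_3$ at this end and $\pi_1$ in the interior of $I_1$. Some inequality of $Q$, with normal $\tau$ satisfying $\tau_3>0$, is tight at $\pi$. We can move from $\pi$ within $Q$ in both directions $\pm(\rho_2,-\rho_1,0)$, so $\tau_1\rho_2=\tau_2\rho_1$. At most one of $\tau_1,\tau_2$ is nonzero, so both vanish. The inequality therefore bounds $\pi_3$ on all of $Q$. The lower end is treated in the same way, and the claim follows.

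By symmetry, the face $F'$ defined by $\sigma$ is a product $I_1'\times I_3'$ in the coordinates $(\pi_1,\pi_3)$. Here $I_3'$ has nonempty interior, and $I_1'$ contains $\pi_1$ for every $\pi\in Q$. Thus $I_1\subseteq I_1'$ and $I_3'\subseteq I_3$.

Choose $(\pi_1,\pi_3)$ rational in the interior of $I_1\times I_3'$. It determines points $(\pi_1,\pi_2,\pi_3)$ and $(\pi_1,\pi_2',\pi_3)$ in the relative interiors of the two-dimensional faces $F$ and $F'$. By Observation 1, their cells span $\mathbb R\rho$ and $\mathbb R\sigma$. Put $f(x)=h(x)-\pi_1x_1-\pi_3x_3$. For $t,t'>0$ we obtain:

- on the plane $x_2=t\rho_2$, the unique minimizer of $f$ is $t\rho$;
- on the plane $x_2=t'\sigma_2$, the unique minimizer of $f$ is $t'\sigma$.

In particular $\rho_2$ and $\sigma_2$ have opposite signs. Take a modulus $m$ from Lemma 9 that is divisible by $D^5$. Define positive integers $t,t'$ by $t|\rho_2|=D^4$ and $t'|\sigma_2|=m-D^4$. The values $t\rho_2$ and $t'\sigma_2$ differ by $m$. So Lemma 9, with a translation and bounds, restricts the port $x_2$ to these two values.

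Let $\ell(x_2)$ be the affine function that equals the minimum of $f$ at both values. Use the term $\phi\ge h(x)$, and by Observation 3 impose

$$\phi-\pi_1x_1-\pi_3x_3-\ell(x_2)=0.$$

This defines the set $\{t\rho,t'\sigma\}$. Its two points differ in every coordinate, and in the first by $t\rho_1\in D^3\mathbb Z$. □

### 5.4 Representing Stable Sets

We say that a gadget *represents* a graph $G$ if an affine function of $z$ maps its solutions onto the incidence vectors of the stable sets of $G$.

**Proposition 12** *If $\Gamma$ has none of the types M, E, S and B, every graph is represented by a gadget that can be constructed in polynomial time and has polynomially bounded data.*

**Proof.** For each node $v$, Lemma 11 b) provides as many ports as we need with a common value $x_v\in\{0,s\}$. As $\Gamma$ does not have type S, there is a multiplier with ratio $\lambda<0$. For each edge $uv$, produce $\lambda x_v\in D^2\mathbb Z$, and use Lemma 10 to impose

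$$x_u\le\lambda x_v+s\max\{1,|\lambda|\}.$$

This fails exactly when $x_u=x_v=s$. The required map is $(x_v/s)_v$. All bounds and shifts depend only on $\Gamma$. □

In type S, Proposition 7 rules out such a reduction with small numbers, unless P = NP. We instead store the stable set in the digits of one large integer.

**Proposition 13** *Under the hypotheses of Theorem 2 iv), every graph is represented by a gadget that can be constructed in polynomial time.*

**Proof.** Take $s$ from Lemma 11 a), and measure all values in units of $s$. We then have integer variables that can be used any number of times. By Lemma 10, we have all constraints $x\le x'+d$ with $d\in\mathbb Z$.

As $\Gamma$ has type S but not type L, there is a multiplier with positive ratio $\lambda\ne1$. Reversing it if necessary, we may assume that $\lambda$ has denominator $\beta\ge2$ in lowest terms. The numbers $\lambda^r(y-d)$, $r=0,\dots,i$, are all integer if and only if $y\in d+\beta^i\mathbb Z$. So this congruence is also available, using $i$ multipliers.

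Let the graph have nodes $1,\dots,n$. For a node $i$, write $P=\beta^i$ and $p=\beta^{i-1}$. Let $\delta_i(x)=1$ if $x\bmod P<p$, and $\delta_i(x)=0$ otherwise. For $x\ge0$, this indicates whether the $i$th digit of $x$ in base $\beta$ is zero. Define $H_i:\mathbb Z\to\mathbb Z$ by

$$H_i(0)=0,\qquad H_i(x+1)-H_i(x)=\delta_i(x).$$

We claim that, for any variable $x$, the value $H_i(x)$ can be made an affine function of the variables. Introduce $y,r,y',r'$ with

$$y\in P\mathbb Z,\qquad x-P+1\le y\le x,\qquad r\le x,\qquad r\le y+p,$$
$$y'\in p+P\mathbb Z,\qquad x-P+1\le y'\le x,\qquad r'\ge y',\qquad r'\ge x-(P-p).$$

The variables $y$ and $y'$ are determined by $x$. Starting from $y$, the function $H_i$ rises for $p$ steps and is then constant for $P-p$ steps. Starting from $y'$, it is first constant and then rises. Since $H_i(y)=y/\beta$ and $H_i(y')=(y'-p)/\beta+p$, we have

$$\frac y\beta+r-y\ \le\ H_i(x)\ \le\ \frac{y'-p}\beta+p+r'-y'. \tag{8}$$

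Both inequalities are tight when $r$ is as large and $r'$ as small as possible. By Observation 3 we may require the outer expressions in (8) to be equal, simultaneously for all the pairs $(i,x)$ that we need. This does not restrict $x$, and the claim follows.

Now take a variable $x$ with $0\le x<\beta^n$, and a second variable equal to $x+1$. The vector $\delta(x)=(H_i(x+1)-H_i(x))_i$ is an affine function of the variables, and it takes every value in $\{0,1\}^n$. For each edge $ij$, introduce $x_{ij}$ with $x\le x_{ij}\le x+1$, and consider

$$\big[H_i(x+1)-H_i(x_{ij})\big]+\big[H_j(x_{ij})-H_j(x)\big]. \tag{9}$$

This equals $\delta_i(x)$ if $x_{ij}=x$, and $\delta_j(x)$ if $x_{ij}=x+1$. So it is nonnegative, and it can be made zero if and only if $\delta_i(x)\delta_j(x)=0$. By Observation 3, we may require the sum of the expressions (9) to vanish. The values of $\delta(x)$ are then exactly the incidence vectors of the stable sets.

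The construction has polynomially many terms, and all bounds and shifts have $O(n)$ bits. □

**Proof of Theorem 2.** Parts i) and ii) are Propositions 4, 6 and 7. By Observation 3, Propositions 12 and 13 reduce the maximum stable set problem to $CIP(\Gamma)$, the former with polynomially bounded data. This gives iii) and iv). □

**Proof of Theorem 3.** The positive statements are Propositions 4 and 6. Suppose that $\Gamma$ has a junction and none of the types L, M and E. A set with a junction cannot have type B. If $\Gamma$ does not have type S, Proposition 12 applies. If it has type S, all flats are split, so some circuit has at least three nonzero entries and Proposition 13 applies. This proves i).

In both cases the stable set polytope of any graph is an affine image of a face of $\mathrm{conv}(X)$, for an instance of polynomial length. Fiorini et al. [2015] give graphs on $n$ nodes for which every extended formulation of this polytope has $2^{\Omega(\sqrt n)}$ inequalities. The bound carries over to $\mathrm{conv}(X)$.

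It remains to prove the lower bound when $\Gamma$ has type M and a junction. Then some flat is not split, and Observation 2 gives a definable plane $\pm x_1\pm x_2\pm x_3=0$. If the three signs agree, fixing one port at zero defines negation. So in all cases $x_1+x_2=x_3$ is definable. We can therefore write the degree equations of the complete graph on $n$ nodes, using each edge variable twice. The perfect matching polytope is then a projection of a face of $\mathrm{conv}(X)$. For even $n$, its extended formulations have $2^{\Omega(n)}$ inequalities (Rothvoss [2017]). □

## 6 The Discrete Lot-sizing Problem

The classification shows why initial stocks are hard to combine with flow constraints.

**Example 2**

On a flat of the template $g^k$ in (4), the coordinates in some set are all equal or all zero, and the others are free. Its circuits are the nonzero 0–1 vectors and their negatives. So $g^k$ always has type L, and it has type M exactly when $k\le2$.

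Together with copy and dual network constraints, $g^k$ has compact formulations for every $k$. Together with conservation, it gives a polynomial problem for $k\le2$, and a strongly NP-hard one for $k\ge3$. □

The multi-item model with initial stocks, called $DLSI$ by Miller and Wolsey [2001], uses one particular network, so it needs a separate argument. With the later stocks eliminated, its constraints are

$$s_0^i+C^i\sum_{u=1}^ty_u^i\ge\sum_{u=1}^td_u^i,\qquad \sum_iy_t^i\le1,\qquad s_0^i\ge0,\qquad y_t^i\in\{0,1\}$$

for all items $i$ and periods $t$. In the model with backlogging, $DLSBI$, a variable $r_t^i\ge0$ is added to the left-hand side of the first inequality.

**Theorem 14** *When the number of items is part of the input, $DLSI$ and $DLSBI$ are strongly NP-hard. This holds with equal capacities, unit costs for initial stock and backlog, and all other costs zero.*

**Proof.** We reduce from vertex cover. Take a graph with $n$ nodes and edges $e_1,\dots,e_m$. There is one item per node, there are $2m$ periods, and all capacities equal $C=n+1$. Each end of $e_t$ has demand 1 in period $2t-1$ and demand $C-1$ in period $2t$. All other demands are zero.

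Given a vertex cover, give each of its items one unit of initial stock. Produce an end of $e_t$ that lies in the cover in period $2t$, and the other end in period $2t-1$. This is feasible, and its cost is the size of the cover.

Conversely, consider a solution of $DLSI$ of cost at most $n$, so that $s_0^i<C$ for all $i$. By the end of period $2t$, item $i$ needs one batch for each of the edges $e_1,\dots,e_t$ that contains it. These requirements add up to $2t$, so all of them are met exactly. Hence an end of $e_t$ that is not produced in period $2t-1$ has $s_0^i\ge1$. The items with $s_0^i\ge1$ thus form a vertex cover, of size at most the cost.

In $DLSBI$, adding $\max_tr_t^i$ to $s_0^i$ removes all backlog without increasing the cost. So its optimal value is the same. □

## 7 Conclusions

For a finite set of homogeneous templates with a junction, applied with integer shifts, the borderline between easy and hard convex integer programs can be read off from the circuits. Apart from two-variable equations, potentials and matchings account for all polynomial cases, unless P = NP. Of these two, only potentials give compact linear programs.

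One case is classified only up to pseudo-polynomial time. It consists of the sets of type S or B that have none of the types L, M and E, and whose circuits all have at most two nonzero entries. Chains of two-variable inequalities with unequal coefficients are an example. We do not know which of these problems are polynomial.

The two restrictions in the model also point to further questions. Fractional shifts cannot be handled by the proof of Proposition 6, since mixed integer network flows with half-integral demands are NP-hard (Conforti et al. [2009]). Without homogeneity, every function on $\{0,1\}^k$ would be the restriction of a template. A classification in that generality would contain one for all weighted Boolean problems with two occurrences per variable.

## References

R.K. Ahuja, D.S. Hochbaum, and J.B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 49:950–964, 2003.

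M. Bodirsky, M. Mamino, and C. Viola. Submodular functions and valued constraint satisfaction problems over infinite domains. arXiv:1804.01710, 2018.

M. Conforti, M. Di Summa, F. Eisenbrand, and L.A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research*, 34:194–209, 2009.

W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

J. Edmonds and E.L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, pages 89–92. Gordon and Breach, 1970.

T. Feder. Fanout limitations on constraint systems. *Theoretical Computer Science*, 255:281–293, 2001.

S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

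S. Fujishige, K. Makino, T. Takabatake, and K. Kashiwabara. Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. *Discrete Mathematics*, 280:13–27, 2004.

A. Kazda, V. Kolmogorov, and M. Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Transactions on Algorithms*, 15(2), 2018.

J.C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14:196–209, 1985.

A.J. Miller and L.A. Wolsey. Discrete lot-sizing and convex integer programming. CORE Discussion Paper 2001/8, Université Catholique de Louvain, 2001.

K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

G. Pap. Weighted restricted 2-matching. *Mathematical Programming*, 119:305–329, 2009.

T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

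S. Sahni. Computationally related problems. *SIAM Journal on Computing*, 3:262–279, 1974.

J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *Proceedings of FOCS*, 2012. arXiv:1204.1079.

J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

W.T. Tutte. A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics*, 6:347–352, 1954.

G. Zambelli. Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045, 2026.
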